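# A Sharp Local Threshold for Recovering Parts by Projected SGD with One Column per Label

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a variant of projected stochastic gradient descent (SGD) for nonnegative matrix factorization, proposed by Slavin, in which the factor $H$ has one column per label. Its objective sees only the class means and need not single out the underlying parts. We determine when the sampling noise does so.

Suppose the data are bounded, the class means are strictly positive, full-rank combinations of $r$ linearly independent nonnegative parts, and every class and part carries noise. We define a margin $\gamma$ from the class means and covariances. If $\gamma>0$ and the step-size $\alpha$ is small, then the algorithm, started in a fixed neighbourhood of the suitably scaled truth, recovers all parts to accuracy $O(\sqrt{\alpha\log(1/\alpha)})$ in $O(\alpha^{-2})$ steps with high probability. If $\gamma<0$, its error reaches a constant independent of $\alpha$, even from the truth. Without projection, it fails in both cases.

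We then apply this threshold. Four suitable data points with two labels suffice for local recovery of any number of disjoint parts. With $n$ labels and within-class correlations at most $\kappa\in(0,1)$, the largest recoverable number of parts is exactly the size of an optimal spherical code in the positive orthant. We also show that projected SGD can leave the unique factorization of least gradient noise.

# Chapter 1: Introduction

## 1.1 Our Problem

Nonnegative matrix factorization (NMF) represents data as nonnegative combinations of parts [2]. Slavin [1, Section 5.2.2] proposed a supervised form in which all data points with the same label share one coefficient vector. For a random data point $v\in\mathbb R^m$ with label $l\in\{1,\dots,n\}$, the problem is

$$\min_{W\ge0,\;H\ge0}\ \tfrac12\,\mathbb E\|v-WH(:,l)\|^2,\qquad W\in\mathbb R^{m\times r},\ H\in\mathbb R^{r\times n}.\tag{1.1}$$

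Algorithm 4 of [1] is projected SGD for (1.1) with a fixed step-size, and Algorithm 5 omits the projection. We keep these names. We ask how far this reduction of $H$ can be taken: how many parts can be recovered with $n$ columns?

## 1.2 Motivation

In [1], Algorithm 4 gives a useful digit classifier with $r=16$ parts and $n=10$ labels, while Algorithm 5 does not. Neither is analyzed there. The theorems of [1] exclude projection and, for SGD, require a zero-loss solution. Removing both restrictions is left as future work.

Up to a constant, (1.1) measures only the fit to the $n$ class means, so one might expect at most $n$ parts to be learned. The sampling noise, however, moves the iterates slowly through the set of minimizers, and the projection can stop this motion at the true parts. Under Assumption A of Section 3.1, and for small step-sizes, we prove the following.

- The sign of one number $\gamma$ decides whether Algorithm 4 locally recovers the parts or leaves them. Algorithm 5 leaves them for either sign (Theorem 1).
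- Recovery fails if two parts have a within-class correlation smaller than the cosine between their profiles across the labels. For disjoint parts and suitably aligned noise, we give an exact criterion (Theorem 2).
- This determines the largest number of locally recoverable parts for each number of labels and each correlation bound in $(0,1)$ (Theorem 3).

## 1.3 Related Work

The theory of uniqueness for NMF requires zeros in both factors [3, 4]. Our coefficient matrix is strictly positive, so the true factorization lies in a continuum of inequivalent minimizers. Stationarity guarantees for projected SGD [5] cannot distinguish among these. Neither can the projected differential equation that describes $O(1/\alpha)$ steps [6]. The cone used in our definition of $\gamma$ is essentially the cone of infinitesimal motions of Krone and Kubjas [4].

The closest work concerns unconstrained SGD. Following Blanc et al. [7], and using a theorem of Katzenberger [8], Li, Wang and Arora [9] described its motion along a manifold of minimizers over $O(\alpha^{-2})$ steps. Our drift is an instance of theirs. Label noise is known to promote sparsity under a quadratic parametrization [9, 10] and rank deficiency in linear networks [11]; see also [12]. These results involve no constraints, whereas recovery here takes place on the boundary and preserves the full rank of $W$. We therefore prove an averaging estimate that includes the projection, using the classical perturbed test function method [6].

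Ziyin et al. [13] found the balance condition for SGD noise that appears below as the symmetric part (3.5) of the drift. Xu et al. [14] adopt, as an ansatz for unconstrained linear networks, the principle that SGD selects the minimizer of least gradient noise. We show that this principle does not extend to projected SGD.

## 1.4 Organization of this Paper

Chapter 2 lists the standard tools we use. Chapter 3 defines the model and the margin, and Chapter 4 proves the threshold. Chapter 5 gives the constructions and lower bounds, and Chapter 6 concludes.

# Chapter 2: Background

We use MATLAB notation for rows and columns. Inner products and norms of matrices, and of pairs $z=(W,H)$, are Frobenius. The components of a pair $\delta$ are $\delta_W$ and $\delta_H$. The derivative of the product $WH$ and its adjoint are

$$J_z\delta=\delta_WH+W\delta_H,\qquad J_z^TY=(YH^T,\ W^TY).$$

Both are linear in $z$. We use three standard facts.

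**Martingale bounds** (see [15]). Let $m_k$ be martingale differences with $|m_k|\le\beta_k$ for constants $\beta_k$, and let $S_j=\sum_{k<j}m_k$. For $a>0$, Azuma's inequality states that $\mathbb P(\max_{j\le K}S_j\ge a)\le\exp(-a^2/(2\sum_{k<K}\beta_k^2))$. If all $\beta_k=\beta$ and $b>0$, then

$$\mathbb P(S_j\ge a+bj\text{ for some }j)\le\exp(-2ab/\beta^2).\tag{2.1}$$

**Hoffman's bound** [16]. The distance from a point to a nonempty polyhedron is at most a constant times its largest violation of the defining constraints.

**Nearest points.** Near a compact piece of a smooth submanifold, the nearest-point map is smooth. At a point of the submanifold, its derivative is the orthogonal projection onto the tangent space.

# Chapter 3: Problem Formulation

## 3.1 Defining the Problem

Label $l$ has probability $p_l>0$, class mean $M(:,l)$ and class covariance $\Sigma_l$. We write

$$P=\operatorname{diag}(p_l),\qquad \Sigma=\sum_lp_l\Sigma_l,\qquad \Theta=\operatorname{diag}(p_l\operatorname{tr}\Sigma_l).$$

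The noise matrix $\Xi=(v-M(:,l))e_l^T$ has mean zero, with $\mathbb E\,\Xi\Xi^T=\Sigma$ and $\mathbb E\,\Xi^T\Xi=\Theta$.

**Assumption A.** The vector $v$ is bounded, and $M=TA$, where:

- $T\in\mathbb R^{m\times r}$ is nonnegative, with rank $r\ge2$, unit columns and no zero row;
- $A\in\mathbb R^{r\times n}$ has strictly positive entries and rank $\min(n,r)$;
- the diagonal entries of $\Theta$ and $T^T\Sigma T$ are positive.

The columns of $T$ are the *parts*. They are *disjoint* if their supports are. The true factorization is determined up to scaling, which gives the set

$$\mathcal O=\{(T\Lambda,\Lambda^{-1}A):\ \Lambda=\operatorname{diag}(\lambda_a),\ \lambda_a>0\}.$$

As in [1, Section 5.3.2], we let $\operatorname{err}(W)$ be the distance from $W$ to $T$ after normalizing the columns of $W$ and permuting them optimally.

Let $R(z)=WH-M$ and $\mathcal S=\{z:R(z)=0\}$. The minimizers of (1.1) form the set $\mathcal S_+$ of nonnegative points of $\mathcal S$. Near $\mathcal O$, the set $\mathcal S$ is a smooth manifold with tangent space $\ker J_x$ at $x$. For $n\le r$, this holds because $J_x$ is onto. For $n>r$, it holds because $\mathcal S=\{(TG,G^{-1}A):G\text{ invertible}\}$ and $\ker J_x=\{(WX,-XH):X\in\mathbb R^{r\times r}\}$. We write $\Pi_x$ for the orthogonal projection onto $\ker J_x$.

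## 3.2 The Algorithms

At step $k$, draw an independent copy of $(v,l)$ and set $Y_k=(v-W_kH_k(:,l))e_l^T$. The updates are

$$\textbf{Algorithm 4: }\ z_{k+1}=\max\{z_k+\alpha J_{z_k}^TY_k,\,0\},\qquad \textbf{Algorithm 5: }\ z_{k+1}=z_k+\alpha J_{z_k}^TY_k.$$

We use the descent signs of Algorithm 1 of [1]; the printed Algorithms 4 and 5 contain a sign misprint. Both algorithms have the form

$$z_{k+1}=z_k+\alpha J_{z_k}^TY_k+u_k,\qquad \mathbb E[Y_k\mid z_k]=-R(z_k)P.\tag{3.1}$$

Here $u_k\ge0$ is supported on zero entries of $z_{k+1}$, and $u_k=0$ for Algorithm 5.

## 3.3 The Drift and the Margin

For $x=(W,H)\in\mathcal S$ near $\mathcal O$, let $y(t)$ solve

$$\dot y=-(WW^Ty+yH^TH)P,\qquad y(0)=\Xi.\tag{3.2}$$

Then $\nu=J_x^Ty=(yH^T,W^Ty)$ solves $\dot\nu=-\mathcal L_x\nu$, where $\mathcal L_x\nu=J_x^T((J_x\nu)P)$ is the Hessian of (1.1). This Hessian is positive definite on $(\ker J_x)^\perp$, so $\nu$ and $\dot y$ decay exponentially. We define

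$$g(x)=\int_0^\infty\mathbb E\,J_\nu^T\big((J_x\nu)P\big)\,dt=-\int_0^\infty\mathbb E\,\big(\dot yy^TW,\ Hy^T\dot y\big)\,dt.\tag{3.3}$$

We will see that the noise moves the iterates by $-\alpha^2\Pi_xg(x)$ per step on average. Let

$$B(x)=W^Tg_W-g_HH^T=\int_0^\infty\mathbb E\big[\nu_W^T\dot\nu_W-\dot\nu_H\nu_H^T\big]\,dt.\tag{3.4}$$

Then $\langle g(x),(WX,-XH)\rangle=\langle B(x),X\rangle$ for every $X$. Adding the transpose in (3.4) produces a total derivative, so

$$B(x)+B(x)^T=W^T\Sigma W-H\Theta H^T.\tag{3.5}$$

The diagonal of $B$ therefore vanishes at exactly one point $z^*\in\mathcal O$, given by

$$\lambda_a^4=(A\Theta A^T)_{aa}/(T^T\Sigma T)_{aa}.$$

We call $z^*$ the *balanced* factorization. The vector $g(z^*)$ is orthogonal to $\mathcal O$ at $z^*$.

**Definition 3.3.1.** Let $Z$ be the set of zero positions of $T$. Let $\mathcal K$ be the cone of all $\delta\in\ker J_{z^*}$ that are orthogonal to $\mathcal O$ at $z^*$ and satisfy $\delta_W\ge0$ on $Z$. The *margin* is

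$$\gamma=\min\{\langle g(z^*),\delta\rangle:\ \delta\in\mathcal K,\ \|\delta\|=1\}.$$

For $o=(W,H)\in\mathcal O$, let $w(o)$ be the component of $(W\mathbf 1\mathbf 1^T,-\mathbf 1\mathbf 1^TH)$ orthogonal to $\mathcal O$. It is a nonzero element of $\ker J_o$. It is strictly positive on $Z$, because $T$ has no zero row and tangent vectors of $\mathcal O$ vanish on $Z$. In particular, $\mathcal K\ne\{0\}$.

# Chapter 4: Analytic Results

Assumption A holds throughout this chapter. Fix $z^\circ\in\mathcal O$. Let $s_a(z)$ be $\|W(:,a)\|^2-\|H(a,:)\|^2$ minus its value at $z^*$. These $r$ functions are coordinates on $\mathcal O$. For small $\varepsilon>0$, let $\tau$ be the first exit time of $z_k$ from the bounded set

$$\mathcal U=\{z:\ \operatorname{dist}(z,\mathcal O)<\varepsilon,\ \|s(z)\|_\infty<\|s(z^\circ)\|_\infty+1\}.$$

In the proofs, the constants $c$, $C$ and $O(\cdot)$ depend on the data, $T$, $A$ and $z^\circ$, but not on $\varepsilon$ or $\alpha$. We take $\alpha$ small in terms of $\varepsilon$. Before time $\tau$, the vector $u_k$ is then supported on $Z$, and $\|u_k\|\le C\alpha$.

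We also fix an accuracy $\rho$ and a horizon $K$ with

$$\sqrt\alpha\le\rho\le\alpha^{2/5},\qquad K\ge k_0:=\lceil\alpha^{-1}\log^2\alpha\rceil.$$

An event is *likely* if its probability is at least $1-CKe^{-c\rho^2/\alpha}$. We may assume that $\rho/\sqrt\alpha$ exceeds any fixed constant, since otherwise this bound can be made vacuous.

## 4.1 Approaching the Solution Set

**Lemma 1.** *There is $\varepsilon_0>0$, depending on $\varepsilon$, such that the following event is likely whenever $z_0\ge0$ and $\|z_0-z^\circ\|\le\varepsilon_0$:*

$$\|z_k-z^\circ\|\le\varepsilon/8\ \text{ for }k\le k_0,\qquad \operatorname{dist}(z_k,\mathcal S)\le\rho\ \text{ for }k_0\le k\le\min(K,\tau).$$

*Proof.* Let $\mathcal C=\mathcal S_+$ for Algorithm 4 and $\mathcal C=\mathcal S$ for Algorithm 5. Put $D_k=\operatorname{dist}(z_k,\mathcal C)$. We first show that, before time $\tau$,

$$cD_k\le\|R(z_k)\|\le CD_k.\tag{4.1}$$

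The upper bound is immediate. For the lower bound, write $z_k=x+\nu$, where $x=(W,H)$ is the nearest point of $\mathcal S$. Then $R(z_k)=J_x\nu+\nu_W\nu_H$ has norm at least $c\|\nu\|$, which suffices for Algorithm 5. For Algorithm 4, the entries of $W$ are at least $-\|\nu\|$, while its row sums and the entries of $H$ are at least $c$. With $G=I+C\|\nu\|\mathbf 1\mathbf 1^T$, the point $(WG,G^{-1}H)$ therefore lies in $\mathcal S_+$, within $O(\|\nu\|)$ of $z_k$. This proves (4.1).

For $\bar z\in\mathcal C$ and $\delta=z_k-\bar z$, we have $J_{z_k}\delta=R(z_k)+\delta_W\delta_H$. Since projection is nonexpansive,

$$\|z_{k+1}-\bar z\|^2\le\|\delta\|^2+2\alpha\langle Y_k,R(z_k)+\delta_W\delta_H\rangle+C\alpha^2.\tag{4.2}$$

Take $\bar z$ nearest to $z_k$. By (3.1) and (4.1), the inner product is $O(D_k)$ and has conditional mean at most $-cD_k^2$. For $\tilde D_k=(D_k^2+\alpha)^{1/2}$, concavity of the square root gives

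$$\tilde D_{k+1}\le(1-c\alpha)\tilde D_k+C\alpha^{3/2}+\alpha m_k.$$

Here the $m_k$ are bounded martingale differences, which we set to zero from time $\tau$ onward. We unroll this recursion and apply Azuma's inequality for each $k\le K$. The squared weights sum to $O(\alpha)$, so it is likely that

$$D_k\le e^{-c\alpha k}\varepsilon_0+\rho/2\qquad\text{for all }k\le\min(K,\tau).$$

This gives the second claim.

For the first claim, take $\bar z=z^\circ$ in (4.2), and stop on leaving the ball of radius $\varepsilon/8$. The increment on the right side has conditional mean at most $C\alpha D_k+C\alpha^2$. Over $k_0$ steps, these means sum to at most $C\varepsilon_0+C\rho\log^2\alpha$. The martingale increments are $O(\alpha)$, so their partial sums stay below $\varepsilon^2/256$ except with probability

$$\exp\big(-c\varepsilon^4/(\alpha\log^2\alpha)\big)\le e^{-\rho^2/\alpha}.$$

It suffices to choose $\varepsilon_0$ with $\varepsilon_0^2+C\varepsilon_0\le\varepsilon^2/256$. ∎

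## 4.2 Moving Along the Solution Set

Let $x_k$ be the point of $\mathcal S$ nearest to $z_k$.

**Lemma 2.** *Let $z_0$ be as in Lemma 1. Let $\phi$ be a deterministic $C^2$ function on the $\varepsilon$-neighbourhood of $\mathcal U$, with $\|\nabla\phi\|\le C$ and $\|\nabla^2\phi\|\le C/\rho$. It is likely that, for all $k_0\le i\le j\le\min(K,\tau)$,*

$$\phi(x_j)-\phi(x_i)=\sum_{k=i}^{j-1}\big\langle\Pi_{x_k}\nabla\phi(x_k),\ u_k-\alpha^2g(x_k)\big\rangle+O\Big(\rho+\sqrt\rho\sum_{k=i}^{j-1}(\alpha^2+\|u_k\|)\Big).$$

*Proof.* By Lemma 1, we may also stop at the first $k\ge k_0$ with $\operatorname{dist}(z_k,\mathcal S)>\rho$. For $x\in\mathcal S$ and $\nu\perp\ker J_x$, define the quadratic maps

$$q_x(\nu)=\Pi_xJ_\nu^T\big((J_x\nu)P\big),\qquad \theta_x(\nu)=\int_0^\infty q_x(e^{-t\mathcal L_x}\nu)\,dt.$$

They are smooth in $(x,\nu)$, since $\mathcal L_x$ is uniformly positive definite on the normal spaces. By construction and (3.3),

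$$D\theta_x(\nu)[\mathcal L_x\nu]=q_x(\nu),\qquad \mathbb E\,\theta_x(J_x^T\Xi)=\Pi_xg(x).\tag{4.3}$$

For $z=x+\nu$ with nearest point $x$, set $\chi(z)=x-\theta_x(\nu)$. When $\|\nu\|\le\rho$, we have $\chi(z)=x+O(\rho^2)$ and $D\chi(z)=\Pi_x+O(\rho)$.

Consider one step and drop the index $k$. The point $z'=z+\alpha J_x^TY$ has the same nearest point $x$, because $J_x^TY$ is normal to $\mathcal S$. The next iterate is $z^+=z'+\alpha J_\nu^TY+u$. We compute $\chi(z')$ exactly and expand from $z'$ to $z^+$:

$$\begin{aligned}\chi(z^+)-\chi(z)={}&-\alpha D\theta_x(\nu)[J_x^TY]-\alpha^2\theta_x(J_x^TY)+\alpha D\chi(z)J_\nu^TY\\&+D\chi(z)u+O(\alpha^2\rho+\alpha\|u\|).\end{aligned}$$

The first three terms are $O(\alpha\rho)$. We have $Y=\Xi+O(\rho)$ and $\mathbb E[Y\mid z]=-(J_x\nu)P+O(\rho^2)$. By (4.3) and $\alpha\le\rho^2$, their conditional means are

$$\alpha q_x(\nu),\qquad-\alpha^2\Pi_xg(x),\qquad-\alpha q_x(\nu),$$

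each up to $O(\alpha\rho^3)$. The first and third cancel. Thus

$$\chi(z^+)-\chi(z)=\Pi_x\big(u-\alpha^2g(x)\big)+\zeta+O(\alpha\rho^3+\rho\|u\|),$$

where $\zeta$ has conditional mean zero and $\|\zeta\|\le C\alpha\rho$. Since $\rho^{5/2}\le\alpha$, we have $\alpha\rho^3\le\alpha^2\sqrt\rho$.

We now expand $\phi(\chi(z^+))$ about $\chi(z)$. The second-order remainder is

$$O\big((\alpha\rho+\|u\|)^2/\rho\big)=O\big(\rho(\alpha^2+\|u\|)\big).$$

In the term involving $u-\alpha^2g(x)$, we may replace $\nabla\phi(\chi(z))$ by $\nabla\phi(x)$ at the same cost.

It remains to bound the sums of $\langle\nabla\phi(\chi(z_k)),\zeta_k\rangle$. Apply (2.1), for both signs and each starting index $i\le K$, with $a=\rho$, $b=\alpha^2\sqrt\rho$ and $\beta=C\alpha\rho$. Each failure probability is at most $e^{-c/\sqrt\rho}\le e^{-c\rho^2/\alpha}$. Summing the expansions and using $\chi(z_k)=x_k+O(\rho^2)$ at the endpoints completes the proof. ∎

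## 4.3 The Threshold for Recovery

**Theorem 1.** *Let Assumption A hold, and fix $z^\circ\in\mathcal O$. There are positive constants $\varepsilon_0,\alpha_0,c,C$ such that the following hold for all $0<\alpha\le\alpha_0$ and all $z_0\ge0$ with $\|z_0-z^\circ\|\le\varepsilon_0$.*

*(a) Suppose $\gamma>0$ and $z^\circ=z^*$. For all $\rho\in[\sqrt\alpha,\alpha^{2/5}]$ and $K\ge1$, Algorithm 4 satisfies*

$$\mathbb P\big(\operatorname{err}(W_k)\le C\rho\text{ for all }C\alpha^{-2}\le k\le K\big)\ge1-CKe^{-c\rho^2/\alpha}.$$

*(b) Suppose $\gamma<0$. Then Algorithm 4 satisfies*

$$\mathbb P\big(\operatorname{err}(W_k)\ge c\text{ for some }k\le C\alpha^{-2}\big)\ge1-Ce^{-c\alpha^{-1/5}}.$$

*(c) Suppose $\gamma\ne0$. Then Algorithm 5 satisfies the conclusion of (b).*

*Proof.* We apply Lemma 2 to finitely many functions and work on the intersection of the likely events. All times lie between $k_0$ and $\min(K,\tau)$. The constants in the statement are chosen after $\varepsilon$ is fixed.

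Let $o(x)$ be the point of $\mathcal O$ nearest to $x$, and put $d(x)=x-o(x)$ and $d_k=d(x_k)$. Then $\|d_k\|\le2\varepsilon$. Since $J_xd=d_Wd_H$ for $x\in\mathcal S$,

$$\|J_{x_k}d_k\|+\|d_k-\Pi_{x_k}d_k\|\le C\varepsilon\|d_k\|.\tag{4.4}$$

The vectors $d_k$ and $x_k$ agree on $Z$. For Algorithm 4, $z_k\ge0$, and $z_{k+1}=z_k+O(\alpha)$ vanishes on the support of $u_k$. Hence, entrywise,

$$d_k\ge-\rho\ \text{ on }Z,\qquad |d_k|=|x_k|\le2\rho\ \text{ on the support of }u_k.\tag{4.5}$$

*Step 1: the total effect of the projection.* Let $\psi(x)=\langle w(o(x)),d(x)\rangle$. Then $|\psi|\le C\|d\|$ and $\Pi_x\nabla\psi(x)=w(o(x))+O(\varepsilon)$. Since $w$ is positive on $Z$,

$$\langle\Pi_{x_k}\nabla\psi(x_k),u_k\rangle\ge c\|u_k\|.\tag{4.6}$$

Lemma 2 applied to $\psi$ gives $\sum_{k=i}^{j-1}\|u_k\|\le C(1+\alpha^2(j-i))$.

*Step 2: the scales become balanced.* The gradient of $s_a$ is $2(We_ae_a^T,-e_ae_a^TH)$, which is tangent to $\mathcal S$. Its inner product with $u_k$ is $O(\rho\|u_k\|)$ by (4.5). Its inner product with $g(x_k)$ is $2B_{aa}(x_k)$.

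By (3.5), on $\mathcal O$ both $s_a$ and $2B_{aa}$ are functions of $\lambda_a$ with positive derivative, and both vanish at $z^*$. Hence $2B_{aa}=f_a(s_a)$ there, with $sf_a(s)\ge cs^2$ on the relevant bounded range. Lemma 2 and Step 1 give

$$s_a(x_j)-s_a(x_i)=-\alpha^2\sum_{k=i}^{j-1}\big(f_a(s_a(x_k))+O(\varepsilon)\big)+O(\sqrt\rho).$$

For a large constant $C_1$, each term pulls $s_a$ towards zero by at least $\varepsilon\alpha^2$ while $|s_a|>C_1\varepsilon$. Individual steps are $O(\alpha)$. Going back to the last time with $|s_a|\le C_1\varepsilon$, or to $k_0$ if there is none, we obtain

$$|s_a(x_j)|\le\max\{C_1\varepsilon,\ |s_a(x_{k_0})|-\varepsilon\alpha^2(j-k_0)\}+C\sqrt\rho.$$

Thus the iterates can leave $\mathcal U$ only by reaching distance $\varepsilon$ from $\mathcal O$. Moreover,

$$\|x_k-z^*\|\le C\varepsilon\tag{4.7}$$

for $k\ge k_1:=k_0+\lceil C\varepsilon^{-1}\alpha^{-2}\rceil$. If $z^\circ=z^*$, then (4.7) holds from time $k_0$.

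*Step 3: proof of (b) and (c).* In either case, there is $\delta\in\ker J_{z^*}$ with $\langle g(z^*),\delta\rangle<0$. In case (b), we take $\delta\in\mathcal K$ and add a small multiple of $w(z^*)$, so that $\delta$ is strictly positive on $Z$. In case (c), $u_k=0$. By (4.7), for $k\ge k_1$,

$$\langle\Pi_{x_k}\delta,\ u_k-\alpha^2g(x_k)\rangle\ge c(\|u_k\|+\alpha^2).$$

Lemma 2 with $\phi=\langle\delta,\cdot\rangle$ yields

$$C\varepsilon\ge\langle\delta,x_j-x_{k_1}\rangle\ge c\alpha^2(j-k_1)-C\rho.$$

Choose $\rho=\alpha^{2/5}$ and $K=k_1+\lceil\alpha^{-2}\rceil$. The last inequality is impossible at $j=K$ for small $\varepsilon$. Therefore $\tau<K$ and $\operatorname{dist}(z_\tau,\mathcal O)\ge\varepsilon$.

Write $z_\tau=(W,H)$, and let $\Lambda$ be the diagonal matrix of column norms of $W$. For small $\varepsilon$, the identity is the optimal permutation in $\operatorname{err}$, so $\|W-T\Lambda\|\le C\operatorname{err}(W)$. Also,

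$$T(\Lambda H-A)=R(z_\tau)-(W-T\Lambda)H.$$

Since $T$ has full column rank and $\|R(z_\tau)\|\le C\rho$, we find $\varepsilon\le C(\operatorname{err}(W)+\rho)$. This proves (b) and (c).

*Step 4: proof of (a).* By (4.4), (4.5) and (4.7), the vector $d_k$ violates the constraints defining $\mathcal K$ by $O(\varepsilon\|d_k\|+\rho)$. Hoffman's bound and the definition of $\gamma$ give

$$\langle g(x_k),d_k\rangle\ge(\gamma-C\varepsilon)\|d_k\|-C\rho.\tag{4.8}$$

Choose $\eta>0$ so small that $\eta|\psi|\le\|d\|/2$ and $\eta\|\nabla\psi\|\|g\|\le\gamma/4$. For a large constant $C_2$, define

$$\phi=\sqrt{\|d\|^2+C_2^2\rho^2}-\eta\psi.$$

This function is admissible in Lemma 2, and $\|d\|/2\le\phi\le2\|d\|+C_2\rho$. The gradient of its first term is $d/\sqrt{\|d\|^2+C_2^2\rho^2}$. Taking $C_2$ large and then $\varepsilon$ small, (4.4)–(4.6) give

$$\langle\Pi_{x_k}\nabla\phi,u_k\rangle\le(C/C_2+C\varepsilon-c\eta)\|u_k\|\le-\tfrac12c\eta\|u_k\|.$$

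Whenever $\|d_k\|\ge C_2\rho$, inequality (4.8) similarly gives

$$\langle\Pi_{x_k}\nabla\phi,g(x_k)\rangle\ge\frac{\gamma-C\varepsilon-C/C_2}{\sqrt2}-\frac\gamma4-C\varepsilon\ge\frac\gamma4.$$

So, if $\|d_k\|\ge C_2\rho$ for all $i\le k<j$, Lemma 2 implies

$$\phi(x_j)\le\phi(x_i)-\tfrac18\gamma\alpha^2(j-i)+C\rho.$$

For given $j$, take the smallest such $i\ge k_0$. Either $i=k_0$ and $\|d_i\|\le\varepsilon/8+\rho$, or $\|d_i\|\le C_2\rho+C\alpha$. Hence

$$\|d_j\|\le\max\{0,\ \varepsilon/2-\tfrac14\gamma\alpha^2(j-k_0)\}+C\rho.$$

With Step 2, this shows that $\tau>K$. Since $\operatorname{err}(W_j)\le C(\|d_j\|+\rho)$, it also proves (a). ∎

### Discussion of Theorem 1

In (a), taking $\rho$ to be a large multiple of $\sqrt{\alpha\log(1/\alpha)}$ gives that accuracy over any polynomial horizon. Taking $\rho=\alpha^{2/5}$ gives a horizon of $\exp(c\alpha^{-1/5})$ steps.

The starting neighbourhood does not shrink with $\alpha$. It contains exact minimizers whose columns are mixtures of the parts, and projected Gradient Descent never moves from these. By (c), SGD without projection does not stay near the parts either. Both the noise and the projection are needed.

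## 4.4 Computing the Sign of the Margin

For $a\ne b$, define

$$\operatorname{cor}_{ab}=\frac{(T^T\Sigma T)_{ab}}{\sqrt{(T^T\Sigma T)_{aa}(T^T\Sigma T)_{bb}}},\qquad \cos_{ab}=\frac{(A\Theta A^T)_{ab}}{\sqrt{(A\Theta A^T)_{aa}(A\Theta A^T)_{bb}}}.$$

The first is the within-class correlation of the responses $T(:,a)^Tv$ and $T(:,b)^Tv$. The second is a weighted cosine between the *profiles* $A(a,:)$ and $A(b,:)$. In this section, $W$, $H$, $\Lambda$, $g$ and $B$ are evaluated at $z^*$.

**Theorem 2.** *Let Assumption A hold.*

*(a) If some $B_{ab}<0$, then $\gamma<0$. In particular, $\gamma<0$ if $\operatorname{cor}_{ab}<\cos_{ab}$ for some pair.*

*(b) Suppose the parts are disjoint and each $\Sigma_l$ maps the range of $T$ into itself. If $B_{ab}>0$ for all $a\ne b$, then $\gamma>0$.*

*(c) Suppose the parts are disjoint, $p_l=1/n$ and $\Sigma_l=\Sigma$ for all $l$. Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $H^TH$. Then $B_{ab}$ has the sign of*

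$$\omega_{ab}\operatorname{cor}_{ab}-\cos_{ab},\qquad\text{where}\quad\omega_{ab}=\frac2n\sum_{j=1}^n\frac{\lambda_a^2+\mu_j}{\lambda_a^2+\lambda_b^2+2\mu_j}.$$

*Proof.* (a) Take $X=e_ae_b^T$. The component of $(WX,-XH)$ orthogonal to $\mathcal O$ lies in $\mathcal K$, and its inner product with $g$ is $B_{ab}$. This proves the first claim. Let $\sigma_a^2$ be the common $a$th diagonal entry of $W^T\Sigma W$ and $H\Theta H^T$. The second claim follows from (3.5), which reads

$$B_{ab}+B_{ba}=\sigma_a\sigma_b(\operatorname{cor}_{ab}-\cos_{ab}).$$

(b) The matrix $Q=TT^T$ is an orthogonal projection. Under (3.2), $Qy$ and $(I-Q)y$ evolve separately. Their entries are mutually uncorrelated at time zero, since $Q\Sigma_l(I-Q)=0$, and hence at all times. Formula (3.3) therefore gives $(I-Q)g_W=0$.

Put $G=T\Lambda^{-1}$, so that $W^TG=I$ and $GW^T=Q$. Then

$$g=J_{z^*}^T(Gg_H)+(GB,0).$$

Since $B$ has zero diagonal and positive off-diagonal entries, $GB$ is positive on $Z$ and zero elsewhere. For $\delta\in\mathcal K$, we obtain $\langle g,\delta\rangle=\langle GB,\delta_W\rangle\ge0$, with equality only if $\delta_W$ vanishes on $Z$.

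In that case, the rows of $J_{z^*}\delta=0$ belonging to part $a$ give

$$\delta_W(:,a)H(a,:)+W(:,a)\delta_H(a,:)=0.$$

So $\delta$ is tangent to $\mathcal O$, and therefore zero. Compactness now gives $\gamma>0$.

(c) Let $f_1,\dots,f_n$ be orthonormal eigenvectors of $H^TH$. Under (3.2), the vectors $yf_j$ evolve separately. They are uncorrelated, each with initial covariance $\Sigma/n$. It follows that

$$\int_0^\infty\mathbb E[y^T\dot y]\,dt=-\frac{\operatorname{tr}\Sigma}{2n}I=-\frac\Theta2.$$

The first term in (3.4) therefore integrates to $-H\Theta H^T/2$.

The $a$th entry of $\nu_Hf_j=W^Tyf_j$ decays at rate $(\lambda_a^2+\mu_j)/n$. So the $(a,b)$ entry of the second term in (3.4) integrates to $\omega_{ab}(W^T\Sigma W)_{ab}/2$. Altogether,

$$B_{ab}=\tfrac12\sigma_a\sigma_b(\omega_{ab}\operatorname{cor}_{ab}-\cos_{ab}).\qquad∎$$

### Discussion of Theorem 2

Positive correlation between parts is what separates them. A column that mixes two positively correlated parts picks up additional noise, and the drift removes the mixture until the projection intervenes. Uncorrelated parts always give $\gamma<0$, since $\cos_{ab}>0$.

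# Chapter 5: Examples and Lower Bounds

## 5.1 How Many Parts Can Be Recovered?

For $0<\kappa<1$, let $N(n,\kappa)$ be the largest number of unit vectors in $\mathbb R^n$ with strictly positive entries and pairwise inner products at most $\kappa$.

**Theorem 3.** *Let $n\ge2$ and $0<\kappa<1$.*

*(a) Every instance satisfying Assumption A, with all $\operatorname{cor}_{ab}\le\kappa$ and $r>N(n,\kappa)$, has $\gamma<0$.*

*(b) Let $T$ be as in Assumption A, with $r$ disjoint parts, where $n\le r\le N(n,\kappa)$. There is a finite nonnegative data set with $n$ labels that satisfies Assumption A for this $T$, with all $\operatorname{cor}_{ab}=\kappa$ and $\gamma>0$.*

*(c) Let $T$ be as in Assumption A, with any number $r\ge2$ of disjoint parts. There is a nonnegative data set with four points and two labels that satisfies Assumption A for this $T$ and has $\gamma>0$.*

*Proof.* (a) The normalized rows of $A\Theta^{1/2}$ are $r$ positive unit vectors with inner products $\cos_{ab}$. Some pair must have $\cos_{ab}>\kappa\ge\operatorname{cor}_{ab}$, and Theorem 2(a) applies.

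(b) Take $r$ vectors from an optimal code. Replace each vector $f$ by $(f-t\mathbf 1)/\|f-t\mathbf 1\|$. At $t=0$, the inner product of two such vectors has derivative

$$-(\mathbf 1^Tf+\mathbf 1^Tf')(1-f^Tf')<0.$$

For small $t>0$, the vectors remain positive and all inner products are below $\kappa$. After a further small perturbation, they also span $\mathbb R^n$. Use them as the rows of $A$.

Let the label be uniform, let $\xi_0$ and the entries of $\xi\in\mathbb R^r$ be independent random signs, and set

$$v=T\Big(A(:,l)+\sigma\sqrt\kappa\,\xi_0\mathbf 1+\sigma\sqrt{1-\kappa}\,\xi\Big).$$

For small $\sigma>0$, these data are nonnegative. Every class has covariance $\sigma^2T((1-\kappa)I+\kappa\mathbf 1\mathbf 1^T)T^T$. Hence $\operatorname{cor}_{ab}=\kappa$, $\Theta=(r\sigma^2/n)I$ and $\lambda_a^4=r/n$ for all $a$. It follows that $\omega_{ab}=1$ and $\cos_{ab}<\kappa$. Parts (b) and (c) of Theorem 2 give $\gamma>0$.

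(c) Take $A(a,:)=(\cos\beta_a,\sin\beta_a)$, with distinct $\beta_a\in(0,\pi/2)$, and use the four points

$$T\big(A(:,l)\pm\sigma\mathbf 1\big),\qquad l=1,2.$$

The same calculation applies with $\kappa=1$, and $\cos_{ab}=\cos(\beta_a-\beta_b)<1$. ∎

### Discussion of Theorem 3

Together with Theorem 1, this identifies $N(n,\kappa)$ as the exact local capacity of Algorithm 4 under Assumption A. The upper bound allows overlapping parts and class-dependent noise.

For two labels, spacing angles in the open quadrant gives

$$N(2,\kappa)=\left\lceil\frac{\pi}{2\arccos\kappa}\right\rceil.$$

For fixed $\kappa$, the volume bound and the Gilbert–Varshamov bound for constant-weight codes give $N(n,\kappa)=2^{\Theta(n)}$. Thus order $\log r$ labels are necessary, and on suitable data sufficient.

In (c), the entire data matrix has rank at most three. The algorithm nevertheless recovers $r$ linearly independent parts from a nearby start.

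## 5.2 Topic Recovery with Generated Samples

The generated-sample regime of [1, Section 5.3] selects a document, draws a fresh sample of its words, and updates $W$ and that document's column of $H$. This is Algorithm 4 with documents as labels.

**Corollary 4.** *Let the columns of $M$ be probability vectors. Given $l$, let $v$ be the word frequencies of $L$ independent draws from $M(:,l)$. If Assumption A holds and two topics share no word, then the conclusion of Theorem 1(b) holds.*

*Proof.* Here $L\Sigma_l=\operatorname{diag}(M(:,l))-M(:,l)M(:,l)^T$. For two topics $a,b$ with disjoint supports,

$$L\,(T^T\Sigma_lT)_{ab}=-(T^TM)_{al}(T^TM)_{bl}<0.$$

Thus $\operatorname{cor}_{ab}<0<\cos_{ab}$, and Theorem 2(a) applies. ∎

The banded topic matrices used in [1] contain such a pair. Assumption A does require every document to give positive weight to every topic. For those corpora, decreasing the step-size delays the departure from the true topics but does not prevent it.

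## 5.3 Projected SGD Need Not Minimize Its Noise

At a minimizer $x$, the variance of the stochastic gradient is

$$\mathcal V(x)=\mathbb E\|J_x^T\Xi\|^2=\operatorname{tr}(W^T\Sigma W)+\operatorname{tr}(H\Theta H^T).$$

One might try to predict recovery by minimizing $\mathcal V$, in the spirit of [14]. This misses the antisymmetric part of $B$.

**Theorem 5.** *Let $r=2$. Give the points $(2,7)$ and $(4,9)$ one label, and the points $(3,5)$ and $(5,7)$ another, and sample them uniformly. With $T=I$, the point $z^*$ is the unique minimizer of $\mathcal V$ on $\mathcal S_+$, up to permutation. Nevertheless, $\gamma<0$.*

*Proof.* The rows of $M=A$ are $(3,4)$ and $(8,6)$, while $\Sigma_l=\mathbf 1\mathbf 1^T$ and $\Theta=I$. Assumption A holds. On $\mathcal S_+$,

$$\mathcal V=\sum_a\big(\|W(:,a)\|_1^2+\|H(a,:)\|^2\big)\ge2\sum_{i,a}W_{ia}\|H(a,:)\|\ge2\sum_i\|M(i,:)\|=30.$$

The rows of $M$ are not parallel. Equality in the second inequality therefore forces $W$ to be diagonal up to permutation. Equality in the first then fixes the balanced scaling.

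At $z^*$, we have $(\lambda_1^2,\lambda_2^2)=(5,10)$ and $\mu_1+\mu_2=15$. Also, $\operatorname{cor}_{12}=1$ and $\cos_{12}=24/25$. By convexity,

$$\omega_{12}=1-\frac12\sum_{j=1}^2\frac5{15+2\mu_j}\le\frac56<\frac{24}{25}.$$

Theorem 2 gives $B_{12}<0$, and hence $\gamma<0$. ∎

# Chapter 6: Conclusion

We have determined, under Assumption A and for small step-sizes, how far the one-column-per-label algorithm of [1] can go in local recovery. The number of labels alone does not limit the number of parts. The limit is set by a comparison between within-class correlations and the angles between profiles, and recovery depends on the projection.

Our recovery guarantee requires a start near the balanced truth. Our lower bounds show that the iterates leave the parts, without describing where they go afterwards. We do not treat the borderline $\gamma=0$, coefficient matrices with zero entries, or classification error. Recovery from a random initialization is a natural next question.
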